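# The Computational Cost of Agnostic Selective Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

El-Yaniv and Wiener showed that a classifier that may abstain can match the best hypothesis in its class exactly, and that its rejection mass vanishes when the excess loss class is $(\beta,B)$-Bernstein. They left open whether this can be done efficiently. We determine the cost for homogeneous linear classifiers over Gaussian inputs in $\mathbb R^d$. For $\beta<1$, the time required for non-trivial coverage is
$$\exp\big(d^{\min\{1,\,(1-\beta)/\beta\}+o(1)}\big),$$
and for $\beta=1$ it is polynomial. We also determine the exponents in the trade-off between time and rejection mass. The upper bounds are unconditional, and the lower bounds assume that continuous learning with errors is nearly exponentially hard. The lower bounds apply to individual natural distributions: nearly exponential time is necessary on logistic data and on a mixture of two Gaussians. Under a standard lattice assumption, polynomial time remains impossible for every $\beta<1$ even if optimality is only required in the weak sense, and only on Bernstein distributions.

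## 1 Introduction

How much computation does it take to be sure that a prediction is the one the best hypothesis would make? El-Yaniv and Wiener [1] showed that it takes little data. Their strategy, later named LESS [2], predicts wherever all hypotheses of low empirical error agree. With high probability its predictions coincide with those of the true risk minimizer, whatever the distribution. A Bernstein condition and a bounded disagreement coefficient are needed only to show that it seldom abstains.

LESS relies on agnostic empirical risk minimization, so its authors implemented it by an SVM heuristic. They suggested that an implementation with guarantees might be out of reach. Worst-case hardness of risk minimization does not settle this. A selective learner may use a different method, and it may reject everything when the data look difficult. It needs good coverage only on well-behaved distributions.

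We answer the question for linear classifiers. Write $\alpha=(1-\beta)/\beta$. We first give a strategy that has the assumption-free guarantee of LESS. On Bernstein distributions with near-Gaussian inputs, it rejects mass $\tilde O(d^{(1-a/\alpha)/2})$ in time $\exp(d^a)$ (Section 5). The Bayes classifier need not be linear.

We then show that this trade-off is optimal (Section 6). The lower bound holds at every efficiently samplable distribution with Gaussian inputs whose risk has the corresponding flatness at its minimum. The logistic model has $\alpha=1$. There the best classifier is easy to estimate, and LESS covers almost everything after polynomially many examples. Yet a learner with the guarantee of LESS and running time $\exp(d^{0.99})$ must reject almost everything. Finally, we show that the barrier persists under the weakest reading of the guarantee in [1] (Section 7).

## 2 Selective linear classification and other definitions

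Let $d\ge3$. Our hypotheses are $h_w(x)=\operatorname{sign}\langle w,x\rangle$ for unit vectors $w\in\mathbb R^d$, with $\operatorname{sign}0=1$. The sample $S_m=\{(x_i,y_i)\}$ is drawn i.i.d. from a distribution $P$ on $\mathbb R^d\times\{\pm1\}$ with marginal $P_X$. The true and empirical errors of $h_w$ are $R(w)$ and $\hat R(w)$. As in [1], we consider distributions that have a risk minimizer $h^*=h_{w^*}$.

A *selective classifier* $(h,g)$ predicts $h(x)$ if $g(x)=1$ and rejects if $g(x)=0$. Its *coverage* is $\Phi=\mathbb E g(X)$ and its *rejection mass* is $1-\Phi$. For the 0/1 loss, the $(\beta,B)$-*Bernstein* condition reads
$$\Pr\{h_w(X)\ne h^*(X)\}\le B\,(R(w)-R(w^*))^\beta\quad\text{for all }w.$$
The *disagreement coefficient* $\theta$ is the supremum over $r>0$ of $1/r$ times the mass of the points on which some $h_w$ with $\Pr\{h_w\ne h^*\}\le r$ differs from $h^*$.

We write $N$ for the standard Gaussian measure, $G$ for a standard normal scalar, and $\varphi$ for its density. For unit vectors $u,w$,
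$$N\{h_u\ne h_w\}=\angle(u,w)/\pi,\qquad N\{x:|\langle u,x\rangle|\le s\|x\|\}\le s\sqrt d. \tag{1}$$
The latter mass has order $s\sqrt d$ when $s\sqrt d\le1$, and tends to one when $s\sqrt d\to\infty$. By (1), $\theta\le\pi\sqrt d$ when $P_X=N$.

We use the real-number model of computation, with elementary functions, Gaussian and uniform draws, and standard linear algebra.

## 3 Safe and weakly optimal learners

Fix a confidence parameter $\delta$. Following [1], a learner is *weakly optimal at $P$* if, with probability at least $1-\delta$, its output satisfies
$$\mathbb E[g(X)\mathbb I(h(X)\ne Y)]\le\mathbb E[g(X)\mathbb I(h^*(X)\ne Y)].$$
It is *pointwise-competitive at $P$* [2] if, with the same probability, $h$ agrees with a risk minimizer wherever $g=1$. This is the stronger property.

We call a learner *safe* if it is pointwise-competitive at every $P$. The proof of Theorem 5.5 in [1] shows that LESS is safe. Expected coverage $\delta$ is trivial for a safe learner, since it can accept everything with probability $\delta$.

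The *running time* of a learner includes reading the sample, training, and evaluating $(h,g)$ at one test point. Our lower bounds therefore cover methods that solve a new optimization problem for each test point, such as the disbelief index of [1]. They also allow $h$ to be non-linear.

The lower bounds rest on *continuous learning with errors* (CLWE) [4]. Let $\Omega=6\sqrt n$, and let $v$ be a secret uniform unit vector in $\mathbb R^n$. The task is to distinguish independent samples
$$(\xi,b),\qquad \xi\sim N,\qquad b=\Omega\langle v,\xi\rangle+\nu G\pmod{2\pi},$$
from samples in which $b$ is uniform and independent of $\xi$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$.

**Assumption P.** For each constant $C\ge0$ and $\nu=n^{-C}$, polynomial-time algorithms have negligible advantage.

**Assumption E.** For $\nu=1$ and each $c<1$, algorithms running in time $\exp(n^c)$ have negligible advantage.

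Assumption P holds unless worst-case lattice problems can be approximated within polynomial factors in quantum polynomial time [4]. (In the normalization of [4], our frequency is $\Omega/\sqrt{2\pi}\ge2\sqrt n$.) Assumptions of the strength of E underlie the near-optimal lower bounds for agnostic learning in [5, 6]. By truncation, both assumptions also cover expected running time.

## 4 A localized learning strategy

The strategy maintains a ball of radius $s$ around a unit vector $u$ that contains $w^*$, and repeatedly tries to halve $s$. It cannot search the whole ball. Instead it builds a short list with the following property: every vector in the ball is either very close to a listed vector, or has two well-separated listed "twins" with almost the same empirical error. If all the good listed vectors are close together, then $w^*$ must be close to them.

Given $K\ge1$ and $\gamma\in(0,1)$, set
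$$\varepsilon=2^{-\ell},\quad L=4\ell,\quad \Gamma=C_0KL\varepsilon,\quad D=2500/\varepsilon^2,\quad A=(Kd\ln(3m/\delta))^{C_0D}.$$
Here $C_0$ is a large absolute constant, and $\ell\ge5$ is the least integer for which $\Gamma\le\gamma/64$.

**The test.** For a unit vector $u$ and $s>0$, let $\Delta=\varepsilon s$, $\tau_i=\langle u,x_i\rangle$ and $z_i=x_i-\tau_iu$. Split the sample into *slices* $I_j=\{i:j\Delta\le\tau_i<(j+1)\Delta\}$, $j\in\mathbb Z$. Slice $j$ is *central* if $-L/\varepsilon\le j<L/\varepsilon$. Let $Z$ be standard Gaussian on $u^\perp$.

$\mathrm{Test}(u,s)$ passes if at most a fraction $K\varepsilon$ of the sample has $|\tau_i|\ge L$, and
$$\frac1m\sum_{i\in I_j}q(z_i)^2\le K\Delta\,\mathbb E q(Z)^2 \tag{2}$$
for every $j$ and every polynomial $q$ of degree at most $D$. Checking (2) takes one eigenvalue computation per non-empty slice. A test of this form appears in [7].

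**The net.** Suppose the test passes. For each central $j$, let $f_j$ be the polynomial of degree at most $D$ such that
$$\mathbb E[f_j(Z)q(Z)]=\frac1{m\Delta}\sum_{i\in I_j}y_iq(z_i)\quad\text{whenever }\deg q\le D.$$
Cauchy–Schwarz and (2) give $\mathbb E f_j^2\le K^2$. Let $H_k$ be the orthonormal Hermite polynomials. The Hermite coefficients of $f_j$ form symmetric tensors $T_{j,k}$ of order $k$, which satisfy
$$\mathbb E[f_j(Z)H_k(\langle e,Z\rangle)]=\langle T_{j,k},e^{\otimes k}\rangle\ \text{ for unit }e\in u^\perp,\qquad\sum_k\|T_{j,k}\|_F^2=\mathbb E f_j^2.$$
Write $T(b)$ for the contraction of one index of $T$ with $b$. The quadratic form
$$Q(b)=\frac{\varepsilon}{2L}\sum_{j\text{ central}}\ \sum_{k\ge1}\|T_{j,k}(b)\|_F^2,\qquad b\in u^\perp,$$
has trace at most $K^2$. Its eigenvectors with eigenvalue above $(K\varepsilon)^2$ therefore span a space $U$ of dimension at most $\varepsilon^{-2}$. Let $V$ be spanned by $u$, $U$, and one unit vector $e^\circ$ orthogonal to both, if such a vector exists.

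$\mathrm{Net}(u,s)$ is a set of unit vectors within $2s$ of $u$, such that every unit $w\in V$ with $\|w-u\|\le s$ is within $\varepsilon s$ of one of them. Normalizing the points of a grid in $V$ gives such a set of size $\exp(O(\ell/\varepsilon^2))$.

---

**Strategy 1** Localized selective learning

**Input:** $S_m,\delta,K,\gamma$. **Output:** a selective classifier $(h,g)$.

1. Let $u$ be any unit vector and set $s=2$.
2. If $s<A/m$, go to step 7. Also go to step 7 as soon as any test below fails.
3. Build a tree with root $u$ at level $0$. For each node $u'$ at level $i<\ell$, run $\mathrm{Test}(u',2^{-i}s)$ and take $\mathrm{Net}(u',2^{-i}s)$ as its children. Let $\mathcal T$ be the set of all nodes.
4. Run $\mathrm{Test}(u,4s)$, and run $\mathrm{Test}(u',\varepsilon s)$ for every $u'\in\mathcal T$.
5. Set $\mathcal G=\{w\in\mathcal T:\hat R(w)\le\min_{\mathcal T}\hat R+2\Gamma s\}$.
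6. If $\operatorname{diam}\mathcal G\le s/8$, replace $u$ by any element of $\mathcal G$, halve $s$, and return to step 2.
7. Output $h=h_u$ and $g(x)=\mathbb I(|\langle u,x\rangle|>s\|x\|)$.

---

Every node of the tree lies within $\sum_i2\cdot2^{-i}s\le4s$ of the root.

## 5 Analysis

The first four lemmas are deterministic and hold for any sample. Their implied constants are absolute and do not depend on $C_0$.

**Lemma 5.1.** *Suppose $\mathrm{Test}(u,s)$ passes and $\|w-u\|\le s$. The sample points outside the central slices on which $h_w\ne h_u$ form a fraction at most $4KL\varepsilon s$ of the sample. The total fraction on which $h_w\ne h_u$ is at most $3KLs$.*

*Proof.* By (2) with $q=1$, the central slices hold a fraction at most $2KLs$. So it suffices to prove the first claim. For $s\ge1$ it follows from the first condition of the test.

For $s<1$, write $w=au+v$ with $v\perp u$. Then $a\ge1/2$ and $\|v\|\le s$, and disagreement at $x_i$ forces $|\langle v,z_i\rangle|\ge|\tau_i|/2$. The non-central slices come in pairs, indexed by $k\ge L/\varepsilon$, on which $|\tau_i|\ge k\Delta$. On such a slice apply (2) to $q(z)=(2\langle v,z\rangle/(k\Delta))^\ell$, which satisfies
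$$\mathbb E q(Z)^2\le\Big(\frac{8\ell}{k^2\varepsilon^2}\Big)^\ell\le\varepsilon\Big(\frac L{k\varepsilon}\Big)^2.$$
Summing over these slices gives at most $2K\Delta\cdot\varepsilon\cdot2L/\varepsilon=4KL\varepsilon s$. $\square$

**Lemma 5.2.** *For every real $b$ there are polynomials $p^-\le\operatorname{sign}(\cdot+b)\le p^+$ of degree at most $D$ with $\mathbb E|p^\pm(G)-\operatorname{sign}(G+b)|\le\varepsilon$ and $\mathbb E p^\pm(G)^2\le9$.*

*Proof.* Beurling's function $\mathsf B$ is entire of exponential type $2\pi$. On the real line it satisfies $\mathsf B\ge\operatorname{sign}$, $|\mathsf B|\le2$ and $\int(\mathsf B-\operatorname{sign})=1$ [9]. Put $f(y)=\mathsf B((y+b)/\varepsilon)$. Bernstein's inequality for functions of exponential type gives $|f^{(D)}|\le2(2\pi/\varepsilon)^D$.

Let $p^+$ be the Taylor polynomial of $f$ at $0$ of degree $D-1$, plus $r(y)=2(2\pi y/\varepsilon)^D/D!$. Since $D$ is even, $f\le p^+\le f+2r$. Moreover,
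$$(\mathbb E r(G)^2)^{1/2}\le2\Big(\frac{2\sqrt2\,\pi e}{\varepsilon\sqrt D}\Big)^D\le\frac\varepsilon4,\qquad\mathbb E[f(G)-\operatorname{sign}(G+b)]\le\frac{\varepsilon}{\sqrt{2\pi}}.$$
This proves the claims for $p^+$. For $p^-$, start from $-\mathsf B(-\,\cdot)$ and subtract $r$. $\square$

**Lemma 5.3 (twins).** *Suppose $\mathrm{Test}(u,s)$ passes. Let $w,w'$ be unit vectors within $s$ of $u$ that have the same projection onto $\operatorname{span}(u,U)$ and are at distance at least $s/8$ from this space. Then $|\hat R(w)-\hat R(w')|=O(KL\varepsilon s)$.*

*Proof.* Write $w=au+re$, where $e\perp u$ is a unit vector and $s/8\le r\le s$. Write $e=e_0+b$ with $e_0\in U$ and $b\perp U$, so that $\|b\|\ge1/8$. We show that $1-2\hat R(w)=\frac1m\sum_iy_ih_w(x_i)$ is determined by $(a,r,e_0)$ up to $O(KL\varepsilon s)$. This suffices, because $w'$ has the same triple.

Outside the central slices, Lemma 5.1 lets us replace $h_w$ by $h_u$.

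On a central slice $j$, we have $h_w(x_i)=\operatorname{sign}(\langle e,z_i\rangle+a\tau_i/r)$, and $a\tau_i/r$ is within $8\varepsilon$ of $aj\Delta/r$. Take $p_j^\pm$ from Lemma 5.2 with the respective offsets $aj\Delta/r\pm8\varepsilon$. Then
$$p_j^-(\langle e,z_i\rangle)\le h_w(x_i)\le p_j^+(\langle e,z_i\rangle),\qquad\mathbb E(p_j^+-p_j^-)(G)=O(\varepsilon).$$
A non-negative univariate polynomial is a sum of squares. By (2), replacing $h_w(x_i)$ with $p_j^+(\langle e,z_i\rangle)$ therefore costs $O(K\Delta\varepsilon)$ per slice, and $O(KL\varepsilon s)$ in total. Writing $p_j^+=\sum_kc_{j,k}H_k$, the central sum becomes
$$\Delta\sum_{j\text{ central}}\sum_kc_{j,k}\langle T_{j,k},e^{\otimes k}\rangle,\qquad\text{where }\sum_kc_{j,k}^2\le9. \tag{3}$$

Now $e^{\otimes k}-e_0^{\otimes k}=\sum_{i=0}^{k-1}e_0^{\otimes i}\otimes b\otimes e^{\otimes(k-1-i)}$, and $\sum_{i\ge0}\|e_0\|^i\le2/\|b\|^2\le128$. Since the tensors are symmetric,
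$$|\langle T_{j,k},e^{\otimes k}-e_0^{\otimes k}\rangle|\le128\,\|T_{j,k}(b)\|_F .$$
This bound has no factor depending on $k$. By Cauchy–Schwarz, replacing $e$ with $e_0$ changes (3) by at most $384\cdot2Ls\sqrt{Q(b)}\le768KL\varepsilon s$. The resulting expression depends only on $(a,r,e_0)$. $\square$

Lemma 5.3 does not cover vectors close to $\operatorname{span}(u,U)$. The tree handles these at a smaller scale.

**Lemma 5.4.** *Suppose all tests of a round $(u,s)$ pass. For every unit $w$ within $s$ of $u$ there are $w_1,w_2\in\mathcal T$ with*
$$|\hat R(w_k)-\hat R(w)|\le\Gamma s\quad(k=1,2),\qquad\|w-w_1\|\le\|w_1-w_2\|+3\varepsilon s.$$

*Proof.* Put $s_i=2^{-i}s$. Let $i$ be the last level that has a node $u'$ within $s_i$ of $w$. If $i=\ell$, take $w_1=w_2=u'$ and apply Lemma 5.1 with $\mathrm{Test}(u',\varepsilon s)$.

Otherwise let $U,V,e^\circ$ be the objects computed at $u'$. Write $w=w_0+b$, where $w_0$ is the projection of $w$ onto $\operatorname{span}(u',U)$. Put $w_\pm=w_0\pm\|b\|e^\circ$; if $e^\circ$ does not exist, then $b=0$ and we put $w_\pm=w$. These are unit vectors in $V$, at the same distance from $u'$ as $w$. They are $2\|b\|$ apart, and each is within $2\|b\|$ of $w$.

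Let $w_1,w_2$ be children of $u'$ within $\varepsilon s_i$ of $w_+,w_-$. Then
$$\|w-w_1\|\le2\|b\|+\varepsilon s_i\le\|w_1-w_2\|+3\varepsilon s.$$
If $\|b\|<s_i/8$, then $\|w-w_1\|\le s_{i+1}$, contrary to the choice of $i$. So Lemma 5.3 gives $|\hat R(w_\pm)-\hat R(w)|=O(KL\varepsilon s)$. By Lemma 5.1 with $\mathrm{Test}(w_k,\varepsilon s)$, passing from $w_\pm$ to $w_1,w_2$ costs at most $3KL\varepsilon s$. The total is at most $\Gamma s$ when $C_0$ is large. $\square$

We use the relative VC inequalities [10, Theorem 5.1] in the following form. For a class of sets of VC dimension at most $k$, with probability at least $1-\delta/4$, every set $E$ in the class satisfies
$$|P(E)-\hat P(E)|=O\Big(\sqrt{\zeta\min\{P(E),\hat P(E)\}}+\zeta\Big),\qquad\zeta=\frac{k\ln(3m/\delta)}m, \tag{4}$$
where $\hat P$ is the empirical measure.

**Lemma 5.5.** *If $P_X\le KN$ and $m\ge A/2$, then with probability at least $1-\delta/2$, $\mathrm{Test}(u,s)$ passes for all $u$ and all $s\ge\varepsilon A/m$.*

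*Proof.* Consider the sets $\{x:\langle u,x\rangle\in I,\ q(x)^2>y\}$, where $I$ is an interval and $\deg q\le D$. They have VC dimension $d^{O(D)}$. By (4), all of them satisfy $\hat P\le2P+\zeta'$ with $\zeta'=d^{O(D)}\ln(3m/\delta)/m$.

With probability at least $1-\delta/4$, all sample coordinates are $O(\sqrt{\ln(Kdm/\delta)})$. The Hermite recurrence gives $|H_k(y)|\le(1+|y|)^k$. Hence every $q$ with $\mathbb E_Nq^2=1$ satisfies $q(x_i)^2\le M$ for all $i$, where $M=(Kd\ln(3m/\delta))^{O(D)}$.

Integrating over $y\in[0,M]$ bounds the left side of (2) by $2K\Delta/\sqrt{2\pi}+M\zeta'$. This is at most $K\Delta$, because $\Delta\ge\varepsilon^2A/m$ and $C_0$ is large. Finally, the fraction of the sample with $|\tau_i|\ge L$ is at most $4Ke^{-L^2/2}+2\zeta'\le K\varepsilon$. $\square$

Coverage is governed by how far one can move from $w^*$ while the risk grows at average slope at most $\gamma$. Define
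$$\rho(\gamma)=\sup\{\|w-w^*\|:R(w)-R(w^*)\le\gamma\|w-w^*\|\}.$$

**Theorem 5.6.** *Strategy 1 is safe. It runs in time $\tilde O(m)\exp(O(\varepsilon^{-2}(\ln d+\ell^2)))$, where $1/\varepsilon=O((K/\gamma)\ln(2K/\gamma))$. If $P_X\le KN$, then for any label distribution, with probability at least $1-\delta$,*
$$1-\Phi\le K\sqrt d\,\max\{16\rho(\gamma),\,A/m\}.$$

*Proof.* There are $O(\ln m)$ rounds. Each has $\exp(O(\ell^2/\varepsilon^2))$ nodes, and a test or a computation of $U$ takes time $\tilde O(m)d^{O(D)}$. This gives the running time.

Apply (4) to the sets $\{(x,y):h_w(x)\ne y=h_{w'}(x)\}$, whose VC dimension is $O(d)$. On this event we show by induction that $\|w^*-u\|\le s$ throughout. This holds initially. Consider a round whose tests pass. By Lemma 5.1 with $\mathrm{Test}(u,4s)$, each $w\in\mathcal T$ disagrees with $w^*$ on a fraction $O(KLs)$ of the sample. Since $s\ge A/m$, we have $\zeta\le\varepsilon^2s$, and so
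$$\big|(\hat R(w)-\hat R(w^*))-(R(w)-R(w^*))\big|\le\Gamma s\qquad(w\in\mathcal T). \tag{5}$$
In particular $\hat R(w^*)\le\min_{\mathcal T}\hat R+\Gamma s$. The vectors $w_1,w_2$ that Lemma 5.4 assigns to $w^*$ therefore belong to $\mathcal G$. If $\operatorname{diam}\mathcal G\le s/8$, every element of $\mathcal G$ is within $s/4+3\varepsilon s\le s/2$ of $w^*$. This completes the induction.

At the end, $|\langle u,x\rangle|>s\|x\|$ implies $h_u(x)=h^*(x)$. No assumption on $P$ was used, so the strategy is safe.

Now let $P_X\le KN$, and add the event of Lemma 5.5, so that no test fails. The strategy stops either with $s<A/m$ or with $\operatorname{diam}\mathcal G>s/8$. In the second case some $w\in\mathcal G$ has $\|w-w^*\|>s/16$. It satisfies $\hat R(w)\le\hat R(w_1)+2\Gamma s\le\hat R(w^*)+3\Gamma s$. By (5),
$$R(w)-R(w^*)\le4\Gamma s\le\gamma\|w-w^*\|,$$
so $s\le16\rho(\gamma)$. The rejection mass is at most $Ks\sqrt d$ by (1). $\square$

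**Corollary 5.7.** *Fix $K,B,\beta$. There are safe learners with the following guarantees at every $(\beta,B)$-Bernstein distribution with $N/K\le P_X\le KN$.*

1. *If $\beta=1$, the running time is $\tilde O(m)d^{O(1)}$, and with probability $1-\delta$ the rejection mass is at most $(d\ln(3m/\delta))^{O(1)}/m$.*
2. *If $\beta=1/(1+\alpha)<1$, then for fixed $a,\delta\in(0,1)$, time $\exp(d^a)$ suffices for expected rejection mass $d^{(1-a/\alpha)/2}(\ln d)^{O(1)}$.*

*Proof.* By (1), any $w$ in the definition of $\rho(\gamma)$ satisfies $\|w-w^*\|/(\pi K)\le B(\gamma\|w-w^*\|)^\beta$. If $\beta=1$, take $\gamma=1/(4KB)$, so that $\rho(\gamma)=0$.

If $\beta<1$, then $\rho(\gamma)=O(\gamma^{1/\alpha})$. Run the strategy with confidence parameter $2^{-d}$, $m=\lceil\exp(d^a/2)\rceil$ and $\gamma=d^{-a/2}\ln^3d$. Then $\varepsilon^{-2}=O(d^a/\ln^4d)$ and $A=\exp(o(d^a))$, and Theorem 5.6 applies. $\square$

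## 6 A planting principle and the time-coverage trade-off

Suppose the risk is flat near its minimum. We will add a wave to the distribution that moves the minimizer across a chosen test point, and that cannot be detected quickly. A safe learner cannot rule out the wave, so it must reject the point even when no wave is present.

**Definition 6.1.** A family $P=P_d$ of distributions with absolutely continuous marginals is *$\alpha$-flat* if there are constants $\lambda\in(0,1]$ and $\Lambda$ such that:

- $R(w)-R(w^*)\le\Lambda\|w-w^*\|^{1+\alpha}$ for all $w$;
- $P=\lambda P_1+(1-\lambda)P_2$, where $P_1$ has marginal $N$;
- one can compute $w^*$, and sample from $P_1(\cdot\mid x)$ and from $P_2$, in expected polynomial time.

For examples, suppose that $\mathbb E[Yq(X)]=\mathbb E_N[F(x_1)q(x)]$ for all bounded $q$, where $F$ is odd and positive on $(0,\infty)$. Then $w^*=e_1$. By polar coordinates, the excess risk at angle $\vartheta$ from $e_1$ is
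$$\mathcal E(\vartheta)=\frac1\pi\int_0^\vartheta\mathbb E\,F(r\sin\vartheta')\,d\vartheta', \tag{6}$$
where $r$ is the norm of a planar standard Gaussian. In each of the following cases $\mathcal E(\vartheta)\asymp\vartheta^{1+\alpha}$, and the family is $\alpha$-flat.

- *The distribution $P^\alpha$*, with marginal $N$ and $F(y)=\frac12\min\{1,y^\alpha\}$ for $y\ge0$.
- *The logistic model*, with marginal $N$ and $F(y)=\tanh(y/2)$. Here $\alpha=1$.
- *Two Gaussians*, with $Y$ uniform and $X-Ye_1\sim N$ independent of $Y$. Here $F(y)=e^{-1/2}\sinh y$ and $\alpha=1$. Since $dP_X/dN=e^{-1/2}\cosh x_1>1/2$, we take $\lambda=1/2$, give $P_1$ the label law of $P$, and sample $P_2$ by rejection.

By (1), the first two are $(1/(1+\alpha),O(1))$-Bernstein.

**Lemma 6.2.** *For unit vectors $u,w$ and $\omega\ge1$, let $\Psi_\omega(u)=\mathbb E_N[\sin(\omega\langle w,x\rangle)h_u(x)]$. Then $\Psi_\omega$ is maximized at $w$, and $\Psi_\omega(w)-\Psi_\omega(u)\ge1/(5\omega)$ whenever $\|u-w\|\ge1/\omega$.*

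*Proof.* Integration by parts shows that $S(y)=\mathbb E\sin(y|G|)$ satisfies $S'=\sqrt{2/\pi}-yS$, with $S(0)=0$. Put $c=\langle u,w\rangle$. Averaging over the component of $x$ orthogonal to $u$ gives
$$\Psi_\omega(u)=e^{-\omega^2(1-c^2)/2}S(\omega c)=\sqrt{2/\pi}\int_0^{\omega c}e^{(y^2-\omega^2)/2}\,dy .$$
This increases with $c$. If $\|u-w\|\ge1/\omega$, then $\omega c\le\omega-1/(2\omega)$. The integrand is at least $e^{-1/2}$ on $[\omega-1/(2\omega),\omega]$, which gives the bound. $\square$

**Lemma 6.3 (planting).** *Let $P$ be $\alpha$-flat and $2\le n\le d-2$. Put $t=c_1n^{-1/(2\alpha)}$ for a small enough constant $c_1=c_1(\lambda,\Lambda,\alpha)\le1/4$, and let*
$$\mathcal W=\{x:|\langle w^*,x\rangle|\le t\|x\|/2\}.$$
*A safe learner with running time $T$ yields a CLWE distinguisher, for $\nu=1$, with expected time $T\operatorname{poly}(d)$ and advantage at least*
$$\tfrac12\mathbb E[g(X)\mathbb I(X\in\mathcal W)]-\delta P_X(\mathcal W).$$
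*The expectation is over a run of the learner on $P$ and an independent $X\sim P_X$.*

*Proof.* Draw $x\sim P_X$ and a uniform sign $\sigma$. If $x\notin\mathcal W$, output $0$. Otherwise put $\bar x=x/\|x\|$, and identify $\mathbb R^n$ with a subspace orthogonal to $w^*$ and $x$.

Given a CLWE sample $(\xi,b)$, extend $\xi$ by fresh Gaussian coordinates to a vector $X\sim N$, and compute the phase
$$\phi=b+(\Omega/t)\langle w^*+\sigma t\bar x,X\rangle.$$
With probability $\lambda$, draw $Y\sim P_1(\cdot\mid X)$ and keep $(X,Y)$ with probability $(1+Y\sin\phi)/2$. With the remaining probability, draw an example from $P_2$ and keep it with probability $1/2$. Train the learner on the kept examples. Output $1$ if it accepts $x$ with label $-\sigma$.

If $b$ is uniform, the kept examples are i.i.d. from $P$, independently of $(x,\sigma)$. The probability of output $1$ is then $\frac12\mathbb E[g(X)\mathbb I(X\in\mathcal W)]$.

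Otherwise, let $v$ be the secret and put
$$\tilde w=w^*+\sigma t\bar x+tv,\qquad w=\tilde w/\|\tilde w\|,\qquad\omega=\Omega\|\tilde w\|/t.$$
Then $\frac12\le\|\tilde w\|\le2$, $\|w-w^*\|\le3t$ and $\sigma\langle w,\bar x\rangle\ge t/4$. Also $\phi=\omega\langle w,X\rangle+G$ modulo $2\pi$. The kept examples are therefore i.i.d. from
$$P'\ \propto\ P+\lambda e^{-1/2}\,y\sin(\omega\langle w,\cdot\rangle)\,P_1,$$
and each proposal is kept with probability at least $(1-e^{-1/2})/2$.

The risk minimizers of $P'$ are the maximizers of the continuous function
$$u\mapsto1-2R(u)+\lambda e^{-1/2}\Psi_\omega(u),$$
where $R$ is the risk under $P$. If $\|u-w\|\ge1/\omega$, Lemma 6.2 and flatness show that its value at $w$ exceeds its value at $u$ by at least
$$\frac{\lambda t}{17\Omega}-2\Lambda(3t)^{1+\alpha}.$$
This is positive for small $c_1$. So every minimizer is within $1/\omega\le2t/\Omega<t/4$ of $w$, and gives $x$ the label $\sigma$. By safety at $P'$, the probability of output $1$ is at most $\delta P_X(\mathcal W)$. $\square$

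**Theorem 6.4 (the trade-off).** *Fix $\alpha>0$, $a\in(0,1)$ and $\delta\in(0,1/2)$. Let $P$ be any $\alpha$-flat family with marginal $N$ that is $(\beta,B)$-Bernstein, where $\beta=1/(1+\alpha)$ and $B$ is constant.*

1. *Some safe learner with running time $\exp(d^a)$ has expected rejection mass at most $d^{(1-a/\alpha)/2}(\ln d)^{O(1)}$ at $P$.*
2. *Under Assumption E, for any $c>0$, no safe learner with this running time achieves the following at $P$ for all large $d$:*
   - *expected coverage at least $2\delta+c$, if $a<\alpha$;*
   - *expected rejection mass at most $d^{(1-a/\alpha)/2-c}$, if $a\ge\alpha$.*

*Consequently, under Assumption E, for any fixed expected coverage in $(2\delta,1)$, the infimum of all $a>0$ for which a safe learner attains it in time $\exp(d^a)$ is exactly $\min\{1,(1-\beta)/\beta\}$.*

*Proof.* Part 1 is Corollary 5.7. For part 2, take $a'\in(a,1)$ close to $a$, and for each large $n$ let $d=\lceil n^{1/a'}\rceil$. The distinguisher of Lemma 6.3 runs in time $\exp(O(n^{a/a'}))$, so its advantage is negligible. The expected rejection mass is thus at least $(1-2\delta)P_X(\mathcal W)$, up to a negligible term.

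Here $t\sqrt d\asymp d^{(1-a'/\alpha)/2}$. If $a<\alpha$, choose $a'<\alpha$, so that $P_X(\mathcal W)\to1$. If $a\ge\alpha$, then $P_X(\mathcal W)\asymp t\sqrt d$, and we choose $a'<a+2\alpha c$.

The last assertion also needs an upper bound for $\alpha\ge1$. Since $\theta\le\pi\sqrt d$, Theorem 5.5 of [1] gives LESS expected coverage $1-o(1)$ with $m=\operatorname{poly}(d)$ and confidence parameter $1/d$. LESS can be evaluated by enumerating the $m^{O(d)}$ linear labelings of the sample and the test point. This takes time $\exp(O(d\ln d))$. $\square$

The lower bound used only flatness and the mass of $\mathcal W$. This mass also tends to one for two Gaussians when $t\sqrt d\to\infty$. We obtain the following.

**Corollary 6.5.** *Under Assumption E, let a safe learner with fixed $\delta$ run in time $\exp(d^a)$ for some $a<1$. On the logistic model, and on two Gaussians, its expected coverage satisfies $\liminf_d\mathbb E\Phi\le2\delta$.*

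## 7 Weak optimality under a Bernstein promise

Theorem 5.5 of [1], as stated, promises less than safety. It compares only total errors on the accepted region, and it assumes a Bernstein condition and a finite disagreement coefficient. We show that these relaxations do not permit polynomial time. The planted distribution must now be Bernstein itself. We must also prevent the learner from offsetting a loss in one place by a gain in another.

Fix $\beta<1$ and, in this section, put $\alpha=\min\{1,(1-\beta)/\beta\}$. As $n\to\infty$, let $d=\lceil n^{8/\alpha}\rceil$ and $t=d^{-1/8}$. Then $\Omega\asymp d^{\alpha/16}$, so
$$\Omega\,t^\alpha\ln d\to0. \tag{7}$$
Write $x=(x_1,z)$ and $\operatorname{sq}=\operatorname{sign}\circ\sin$, and let $F$ be the function defining $P^\alpha$. For a unit $v\in\mathbb R^{d-1}$, let $P_v$ have marginal $N$ and conditional label mean
$$\eta_v(x)=F(x_1)+\tfrac12\operatorname{sq}\big(2\Omega(x_1/t+\langle v,z\rangle)\big).$$
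The argument of $\operatorname{sq}$ is $\omega\langle w,x\rangle$, where $w=(1,tv)/\sqrt{1+t^2}$ and $\omega\asymp\Omega/t$.

**Lemma 7.1.** *There is an absolute constant $B_0$ such that, for large $n$, $P_v$ is $(\beta,B_0)$-Bernstein with unique risk minimizer $h_w$.*

*Proof.* Let $\chi=\|u-w\|$, and let $\vartheta_u$ be the angle between $u$ and $e_1$, so that $\vartheta_w\le t$. The Fourier series of $\operatorname{sq}$ shows that the risk of $u$ under $P_v$ exceeds that of $w$ by
$$\mathcal E(\vartheta_u)-\mathcal E(\vartheta_w)+\frac1\pi\sum_{j\text{ odd}}\frac{\Psi_{j\omega}(w)-\Psi_{j\omega}(u)}j .$$
By Lemma 6.2, each term of the sum is non-negative, and is at least $1/(5j^2\omega)$ when $j\omega\chi\ge1$. The sum is therefore at least a constant times $\min\{\chi,1/\omega\}$. By (6), $\mathcal E(\vartheta)\asymp\vartheta^{1+\alpha}$ and $0\le\mathcal E'(\vartheta)=O(\vartheta^\alpha)$, with absolute constants.

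If $\chi\le1/\omega$, then $|\mathcal E(\vartheta_u)-\mathcal E(\vartheta_w)|=O(t^\alpha\chi)$, so the excess is at least a constant times $\chi$. If $\chi>1/\omega$, we use $t^{1+\alpha}=o(1/\omega)$, which follows from (7). The excess is then at least $\mathcal E(\vartheta_u)+t^{1+\alpha}$, while $\chi\le\vartheta_u+t$.

In both cases the excess is at least an absolute constant times $\chi^{1+\alpha}$. The claim follows from (1) and $\beta\le1/(1+\alpha)$. $\square$

The wave stays hidden when a few projections of $v$ are revealed. A *hint* consists of at most two vectors in $\mathbb R^{d-1}$ and a vector $v_1$ in their span, with $\|v_1\|\le1$. It must be samplable in polynomial time, and satisfy $\|v_1\|^2\le3/4$ except with negligible probability. Given the hint, $v$ is uniform among the unit vectors whose projection onto that span is $v_1$.

**Lemma 7.2.** *Under Assumption P, a polynomial-time algorithm that sees a hint has negligible advantage in distinguishing samples of $P_v$ from samples of $P^\alpha$.*

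*Proof.* Choose $n+1$ uniformly random orthonormal vectors orthogonal to the hint. Identify the span of the first $n$ with $\mathbb R^n$, and call the last one $e$. If $v_0$ is the CLWE secret, then
$$v=v_1+v_0/2+(3/4-\|v_1\|^2)^{1/2}e$$
has the required law. Extend each $\xi$ to a Gaussian vector $X=(x_1,z)$. Compute $\phi=b+2\Omega(x_1/t+\langle v-v_0/2,z\rangle)$, which does not require the secret, and draw $Y$ with mean $F(x_1)+\frac12\operatorname{sq}\phi$.

Uniform $b$ gives exactly $P^\alpha$. Otherwise $\phi=\omega\langle w,X\rangle+\nu G$ modulo $2\pi$. The noiseless phase has bounded density modulo $\pi$, so the noise changes $\operatorname{sq}\phi$ with probability $O(\nu)$. An advantage $n^{-k}$ with $m$ examples thus gives a CLWE advantage $n^{-k}-O(m\nu)$, up to a negligible term. Take $\nu=n^{-C}$ with $C$ large. $\square$

The next lemma says that an efficient learner cannot find a region on which it noticeably beats $h_w$.

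**Lemma 7.3.** *Under Assumption P, let $v$ be uniform, and run a learner with running time polynomial in $d$ on $m$ examples from $P_v$. Put $\kappa=1/(md)$ and $J=\mathbb E_N[g\,\eta_v\,(h_w-h)]$. Then $J\ge-\kappa$ with probability $1-o(1)$.*

*Proof.* We have $J=\mathbb E_x[g(x)\psi_x(\langle v,z\rangle)]$, where
$$\psi_x(y)=\Big(F(x_1)+\tfrac12\operatorname{sq}\big(2\Omega(x_1/t+y)\big)\Big)\big(\operatorname{sign}(x_1/t+y)-h(x)\big).$$
Put $\mu=h(x)x_1/t$ and $p_x=\Pr\{G>\mu\}$, so that $\mathbb E|\psi_x(G)|\le2p_x$. Define
$$\bar J=\mathbb E_x[g(x)\,\mathbb E\psi_x(G)],\qquad M=\mathbb E_x[g(x)p_x].$$
These two quantities depend only on $(h,g)$. Below, "negl" denotes a negligible term, uniform in $x$ and $(h,g)$.

*Step 1: $\bar J\ge t^\alpha M-\mathrm{negl}$.* A change of variables gives
$$\mathbb E\psi_x(G)=W(\mu)-2F(t\mu)p_x,\qquad W(\mu)=\int_0^\infty\operatorname{sq}(2\Omega r)\varphi(r+\mu)\,dr.$$
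The function $\operatorname{sq}(2\Omega r)$ has a periodic second primitive $\Theta$ with $\Theta(0)=0$, $\Theta'(0)=-\pi/(4\Omega)$ and $|\Theta|=O(\Omega^{-2})$. For $\mu\ge0$ we have $\int_\mu^\infty|\varphi''|=O((1+\mu)\varphi(\mu))$. Integrating by parts twice yields
$$W(\mu)=\frac{\pi\varphi(\mu)}{4\Omega}\Big(1+O\Big(\frac{1+\mu}\Omega\Big)\Big)\qquad(\mu\ge0).$$
Also $W(\mu)-W(-\mu)=\mathbb E\operatorname{sq}(2\Omega(G-\mu))=O(e^{-2\Omega^2})$, by the Fourier series. We check that $\mathbb E\psi_x(G)\ge t^\alpha p_x-\mathrm{negl}$ in four ranges.

- If $\mu>\ln d$, then $p_x$ and $\mathbb E\psi_x(G)$ are both negligible.
- If $0\le\mu\le\ln d$, use $p_x\le2\varphi(\mu)$, $2F(t\mu)\le(t\ln d)^\alpha$ and (7).
- If $-1\le\mu<0$, then $F(t\mu)\le0$, and $W(\mu)\ge t^\alpha$ by (7).
- If $\mu<-1$, then $W(\mu)\ge-\mathrm{negl}$ and $-2F(t\mu)\ge t^\alpha$.

*Step 2: concentration when $v$ is independent of $(h,g)$.* Fix $(h,g)$ and put $\tilde\psi_x=\psi_x-\mathbb E\psi_x(G)$. For independent $x,x'\sim N$,
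$$(J-\bar J)^2=\mathbb E_{x,x'}\big[g(x)g(x')\,\tilde\psi_x(\langle v,z\rangle)\,\tilde\psi_{x'}(\langle v,z'\rangle)\big].$$
Except with negligible probability, the Gram matrix of $z,z'$ is $\Sigma=d\,(I+O(\ln d/\sqrt d))$. For uniform $v$, the pair $y=(\langle v,z\rangle,\langle v,z'\rangle)$ has density
$$\frac{d-3}{2\pi\sqrt{\det\Sigma}}\,(1-y^\top\Sigma^{-1}y)_+^{(d-5)/2}.$$
On $[-\ln d,\ln d]^2$ this equals $\varphi(y_1)\varphi(y_2)(1+O(\ln^3d/\sqrt d))$. Both densities have negligible mass outside this square. Under the product density, $\tilde\psi_x(y_1)\tilde\psi_{x'}(y_2)$ has mean zero and absolute mean at most $16p_xp_{x'}$. Hence
$$\mathbb E_v(J-\bar J)^2\le O(\ln^3d/\sqrt d)\,M^2+\mathrm{negl}. \tag{8}$$

*Step 3: removing independence.* Estimate $M$ from $d/\kappa^2$ fresh pairs $(x,G)$. The estimate $\hat M\ge0$ is within $\kappa$ of $M$ except with negligible probability. With fresh $x,x',G,G'$, consider the statistic
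$$\frac{g(x)g(x')\,[\psi_x(\langle v,z\rangle)-\psi_x(G)]\,[\psi_{x'}(\langle v,z'\rangle)-\psi_{x'}(G')]}{(\hat M+\kappa)^2}.$$
Its mean is $\mathbb E[(J-\bar J)^2/(\hat M+\kappa)^2]$, and its absolute value is at most $16/\kappa^2$. It can be computed in polynomial time from the training sample and a hint, namely $z,z'$ and the projection of $v$ onto their span.

If the sample comes from $P^\alpha$, then (8) bounds the mean by $O(\ln^3d/\sqrt d)$. Rescaling the statistic to an acceptance probability and applying Lemma 7.2, we get the same bound when the sample comes from $P_v$. By Markov's inequality,
$$|J-\bar J|\le d^{-1/5}(M+2\kappa)$$
with probability $1-o(1)$. Since $d^{-1/5}\le t^\alpha$, Step 1 completes the proof. $\square$

**Theorem 7.4.** *Fix $\beta<1$ and $\delta$, and suppose Assumption P holds. Let a learner run in time polynomial in $d$ and be weakly optimal at every $(\beta,B_0)$-Bernstein distribution with $\theta\le\pi\sqrt d+1$. Then its expected coverage at $P^\alpha$ satisfies $\liminf_d\mathbb E\Phi\le2\delta$.*

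*Proof.* Draw $x^\circ=(x_1^\circ,z^\circ)\sim N$ and a uniform sign $\sigma$. Draw $v$ uniformly subject to $\langle v,z^\circ\rangle=\sigma\|z^\circ\|/2$. Marginally, $v$ is uniform. Let $P^\circ$ be $(1-\kappa)P_v$ plus an atom of mass $\kappa$ at $(x^\circ,h_w(x^\circ))$.

We first check the promise. By Lemma 7.1 and concavity of $y\mapsto y^\beta$, the distribution $P^\circ$ is $(\beta,B_0)$-Bernstein with unique minimizer $h_w$. By (1), its continuous part gives mass at most $\pi\sqrt d\,r$ to the disagreement region of radius $r$. The atom lies in that region only if $r\ge\kappa$. So $\theta\le\pi\sqrt d+1$.

Run the learner on $P_v$, and let $\Phi_0$ be its expected coverage at $P^\alpha$. Consider three events.

- It accepts $x^\circ$ with label $-\sigma$. By Lemma 7.2, this has probability at least $\Phi_0/2-o(1)$.
- $h_w(x^\circ)=\sigma$. This has probability $1-o(1)$, because $t\|z^\circ\|\to\infty$ in probability.
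- $J\ge-\kappa$. By Lemma 7.3, this has probability $1-o(1)$.

When all three hold,
$$\mathbb E_{P^\circ}[g(X)\,Y\,(h_w(X)-h(X))]=(1-\kappa)J+2\kappa>0.$$
Thus $h$ has strictly larger error than $h_w$ on the accepted region under $P^\circ$. Samples of size $m$ from $P_v$ and from $P^\circ$ are within $m\kappa=1/d$ in total variation. Weak optimality at $P^\circ$ therefore gives $\delta\ge\Phi_0/2-o(1)$. $\square$

## 8 Related work

Wiener and El-Yaniv [2] developed LESS further and bounded its coverage for linear classifiers. Gelbhart and El-Yaniv [3] gave coverage bounds without the Bernstein condition and related them to active learning. Both works rely on exact empirical risk minimization. We know of no earlier matching bounds on running time for this task.

Safety resembles the soundness requirement of testable learning, introduced by Rubinfeld and Vasilyan [11]. The closest algorithm is that of Goel et al. [7], who certify near-optimal error for Gaussian halfspaces in polynomial time when the noise satisfies the Massart condition. We borrow their use of slices, spectral tests and sandwiching polynomials. Massart noise is a special case of $\beta=1$ in which the Bayes classifier is linear. Theorem 5.6 covers arbitrary labels, and through $\rho(\gamma)$ every Bernstein exponent.

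Localization near a current hyperplane follows Awasthi et al. [12] and Daniely [13]. Searching a subspace extracted from Hermite coefficients is due to Diakonikolas et al. [8]. Tikhonov and Vasilyan [14] improved the running time of proper agnostic learning, but at high accuracy their bound does not quite reach the improper one. Our sharp exponent requires time $\exp(\tilde O(\varepsilon^{-2}))$ in that regime, which the twins and the recursion of Lemmas 5.3 and 5.4 provide.

Periodic labels derived from CLWE give hardness of agnostic learning [5, 6, 15], and rejection sampling on the phase appears in [4]. Goel et al. [7] observed that such bounds make certification hard on purely random labels. Diakonikolas et al. [16] proved a statistical query lower bound for certification when the noise rate approaches $1/2$. Our bounds apply to every flat distribution, including ones with informative labels at a fixed signal-to-noise ratio, and they concern individual predictions far from the boundary. In contrast, halfspaces can be learned in polynomial time from Gaussian inputs when Tsybakov's noise condition is promised [17].

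## 9 Conclusion

For homogeneous linear classifiers over Gaussian inputs, the Bernstein exponent determines the computational cost of the guarantee in [1]. The cost is polynomial at $\beta=1$. Under Assumption E, it is $\exp(d^{(1-\beta)/\beta+o(1)})$ for $1/2<\beta<1$, and $\exp(d^{1+o(1)})$ for $\beta\le1/2$. The last range includes logistic data. An efficient approximation of the disbelief principle that has useful coverage on such data must therefore give up the guarantee.

Three questions remain. Theorem 7.4 excludes only polynomial time, so the exact exponent under a Bernstein promise is open. For $\beta<1$ our strategy uses superpolynomially many examples, and we do not know the best running time with polynomially many. Finally, our coverage bound needs a marginal dominated by a Gaussian, and it would be useful to extend it to log-concave marginals.
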